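# THE LIMIT OF THE RELAXED EXTRAGRADIENT METHOD WITHOUT VISCOSITY IS PSPACE-HARD TO IDENTIFY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed extragradient method of Ceng and Wong converges to a common solution of a general system of variational inequalities, a finite family of variational inequalities and a fixed point problem. Its viscosity term selects the solution. In $\mathbb R^d$ the method also converges without this term, and we ask whether its limit can then still be identified. We consider solvable problems with constant parameters, rational affine mappings and a rational polyhedron. Here the viscosity limit is computable in polynomial time. We prove that it is PSPACE-hard to decide whether removing the viscosity term changes the limit, and PSPACE-complete when a gap is given in binary. Hardness holds already for the projected gradient method for a convex quadratic on the nonnegative orthant. If all matrices are symmetric and the step sizes keep a relative margin $\delta$ from their upper bounds, the limit can nevertheless be approximated within $\varepsilon D$ in time polynomial in the input length, $1/\varepsilon$ and $1/\delta$, where $D$ is the initial distance to the solution set. Unless P = NP, neither the symmetry nor the dependence on $1/\delta$ can be dropped for any fixed $\varepsilon<1/4$, even on a half-space.

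## 1. INTRODUCTION

Let $P_C$ denote the metric projection onto a nonempty closed convex subset $C$ of a real Hilbert space. For a mapping $A$, write $\mathrm{VI}(A,C)$ for the set of $x\in C$ with $\langle Ax,v-x\rangle\ge0$ for all $v\in C$. The mapping $A$ is *$a$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ for all $x,y$. A mapping $S$ is a *$k$-strict pseudocontraction*, $0\le k<1$, if $I-S$ is $\frac{1-k}2$-inverse strongly monotone.

The general system of Ceng, Wang and Yao [4] asks for $(x,y)\in C\times C$ with
$$
\langle\mu_1B_1y+x-y,\,v-x\rangle\ge0,\qquad \langle\mu_2B_2x+y-x,\,v-y\rangle\ge0\qquad(v\in C).\tag{1.1}
$$
The first components of its solutions are the fixed points of
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$
Given further mappings $A_1,\dots,A_m,S$ and positive weights $\eta^i$ with sum $1$, put
$$
F=\sum_{i=1}^m\eta^iP_C(I-\lambda_iA_i),\qquad S_\gamma=\gamma I+(1-\gamma)S,\qquad
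\Omega=\bigcap_{i=1}^m\mathrm{VI}(A_i,C)\cap\mathrm{Fix}(S)\cap\mathrm{Fix}(G).
$$
For constant parameters, the main theorem of Ceng and Wong reads as follows.

**Theorem 1.1** (see [5, Theorem 3.1]). *Let $A_i$ and $B_j$ be inverse strongly monotone with constants $\hat\alpha_i$ and $\hat\beta_j$, let $S:C\to C$ be a $k$-strict pseudocontraction, and suppose that $\Omega\ne\emptyset$. Let $Q:C\to C$ be a contraction with constant less than $1/2$. Assume that $0<\lambda_i<2\hat\alpha_i$, $0<\mu_j<2\hat\beta_j$, $k\le\gamma<1$, $0<\beta<1$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=\beta x_n+(1-\beta)S_\gamma\big(\alpha_nQx_n+(1-\alpha_n)FGx_n\big)\tag{1.2}$$
*converges strongly to the fixed point of $P_\Omega Q$.*

With $Q\equiv x_1$, the limit is $\bar x:=P_\Omega x_1$. In finite dimensions the viscosity term is not needed for convergence. The sequence
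$$x_{n+1}=Tx_n,\qquad T=\beta I+(1-\beta)S_\gamma FG,\tag{1.3}$$
also converges to a point $x_\infty\in\Omega$. However, convergence theorems for such iterations, like that of Takahashi and Toyoda [18], do not say which point this is. Fejér monotonicity gives
$$\|x_\infty-\bar x\|\le D:=\|x_1-\bar x\|,\tag{1.4}$$
and it gives $x_\infty=\bar x$ when $\Omega$ is an affine subspace. This suggests the following question.

*Can one tell from the data whether the viscosity term changes the limit, and can one find the limit that is reached without it?*

We answer it for rational affine mappings and a rational polyhedron $C$, with $k<\gamma<1$. For such data, a description of $\Omega$ and the limit of (1.2) are computable in polynomial time. The results for (1.3) are the following.

(i) Distinguishing $x_\infty=\bar x$ from $\|x_\infty-\bar x\|\ge\varepsilon$, with $\varepsilon$ given in binary, is PSPACE-complete. This remains true when (1.3) is the projected gradient method for a convex quadratic on $\mathbb R^d_+$ and $\Omega$ is a ray (Theorem 3.1).

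(ii) Suppose that all matrices are symmetric and that the step sizes keep a relative margin $\delta$ from their upper bounds. Then $x_\infty$ can be found within $\varepsilon D$ in time polynomial in the input length, $1/\varepsilon$ and $1/\delta$ (Theorem 3.2). The mapping $I-T$ need not be a gradient here.

(iii) Without symmetry, or with symmetry but without a margin, it is NP-hard to find $x_\infty$ within $\varepsilon D$ for any fixed $\varepsilon<1/4$. The system (1.1) on a half-space suffices (Theorem 3.3). In view of (1.4), the viscosity limit is therefore a best polynomial-time prediction of $x_\infty$ in the worst case, up to a factor of $4$, unless P = NP.

The closest earlier results known to us are those of Fearnley and Savani [9] and of Chatziafratis, Roughgarden and Wang [6]. The former show that finding the optimum selected by Dantzig's simplex rule is PSPACE-complete. The latter simulate polynomial-space computations by online gradient descent, for instance with the hinge loss. Both use discontinuous update rules. Our mapping $T$ is nonexpansive, so it never magnifies a difference between two states, and in (i) it is a projected gradient step for a single convex quadratic. To our knowledge, hardness for such an iteration is new. Two other lines of work address different questions. The results in [1, 8] concern the difficulty of finding *any* solution of a nonmonotone problem. Those in [13] concern noncomputability for general computable nonexpansive mappings.

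We borrow three devices. Geometrically weighted squares were used in [8] to encode a circuit in a quadratic program. The encoding of NP-hard problems in trigonometric sums goes back to Plaisted [14]; see also [2]. The comparison of an orbit with products of resolvents comes from Crandall and Liggett [7] and Kobayashi [11]. Our main construction evaluates quantifiers by averaging oscillations on separated time scales, and stores the answer in a direction along which the objective is constant.

## 2. PRELIMINARIES

An *instance* consists of the following rational data, written in binary:

- a polyhedron $C=\{x\in\mathbb R^d:Ex\le b\}$ and a point $x_1\in C$;
- affine mappings $A_i,B_j$ that are $\hat\alpha_i$- and $\hat\beta_j$-inverse strongly monotone on $\mathbb R^d$, and an affine $k$-strict pseudocontraction $S$ of $\mathbb R^d$ with $S(C)\subset C$;
- weights $\eta^i>0$ with sum $1$, and parameters $\lambda_i\in(0,2\hat\alpha_i)$, $\mu_j\in(0,2\hat\beta_j)$, $\gamma\in(k,1)$, $\beta\in[0,1)$.

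We always require $\Omega\neq\emptyset$. The *size* of an instance is its encoding length. An instance is *symmetric* if the linear parts of $A_i,B_j,S$ are symmetric. Its *margin* is the largest $\delta\in(0,\frac12]$ such that
$$\lambda_i\le2(1-\delta)\hat\alpha_i,\qquad \mu_j\le2(1-\delta)\hat\beta_j,\qquad 1-\gamma\le(1-\delta)(1-k)$$
for all $i,j$. From now on, $\{x_n\}$ is the sequence (1.3), $r_n=x_n-x_{n+1}$, $\theta=1-\beta$, and $t_+=\max\{t,0\}$. We use the following known results.

**Proposition 2.1.**

(i) (see [12]) *A solvable rational convex quadratic program can be solved exactly in polynomial time.*

(ii) (see [16, Chapter 10, in particular Theorem 10.5]) *The finite optimal value of a rational linear program has polynomial encoding length. If $Mz\le c$ and the system $Mz'\le c'$ is solvable, then the latter has a solution with $\|z-z'\|\le2^q\|c-c'\|$, where $q$ is polynomial in the encoding length of the rational matrix $M$.*

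(iii) (see [17]) *Deciding the truth of a quantified Boolean formula with matrix in conjunctive normal form is PSPACE-complete.*

(iv) (Håstad [10]) *Fix $\zeta\in(0,\frac12)$. Let $p$ be the average of a given list of monomials $\pm\xi_i\xi_j\xi_l$, each in three distinct variables. It is NP-hard to distinguish $\max p\ge1-\zeta$ from $\max p\le\zeta$, where the maximum is over $\{-1,1\}^\nu$.*

The evaluation of $S_\gamma FGx$ consists of $2m+5$ elementary steps $p\mapsto p-F_lp$. Each $F_l$ is one of $\mu_jB_j$, $\lambda_iA_i$, $(1-\gamma)(I-S)$ and $I-P_C$. Let $p_l(x)$ be the input of step $l$, and let $a_l(x)=F_lp_l(x)$. Give weight $w_l=\eta^i$ to the two steps in the $i$th branch of $F$, and weight $w_l=1$ to the other five steps. Then
$$\sum_lw_l=7,\qquad x-Tx=\theta\sum_lw_la_l(x).\tag{2.1}$$
Write $\langle a,a'\rangle_w=\sum_lw_l\langle a_l,a_l'\rangle$ and
$$\mathcal E(x,x')=\theta\,\langle a(x)-a(x'),\,p(x)-p(x')\rangle_w .$$

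**Lemma 2.1.** *For all $x,x'\in\mathbb R^d$,*
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-2\delta\,\mathcal E(x,x'),\tag{2.2}$$
$$\theta\|a(x)-a(x')\|_w^2\le2\mathcal E(x,x'),\qquad \|(I-T)x-(I-T)x'\|^2\le14\,\mathcal E(x,x').\tag{2.3}$$
*Moreover, $\mathrm{Fix}(T)=\Omega$, the sequence $\{x_n\}$ converges to a point $x_\infty\in\Omega$ satisfying (1.4), and*
$$\sum_{n\ge1}\mathcal E(x_n,\bar x)\le\frac{D^2}{2\delta},\qquad \|r_n\|^2\le\frac{7D^2}{\delta n},\qquad\|x_n-x_\infty\|\le2\operatorname{dist}(x_n,\Omega).\tag{2.4}$$

*Proof.* Let $\Delta$ denote the difference of the values at $x$ and $x'$. The definition of $\delta$ and the firm nonexpansiveness of $I-P_C$ give $\|\Delta a_l\|^2\le2(1-\delta)\langle\Delta a_l,\Delta p_l\rangle$. With (2.1) and the Cauchy–Schwarz inequality, this yields (2.3). It also yields
$$\|\Delta(p_l-a_l)\|^2\le\|\Delta p_l\|^2-2\delta\langle\Delta a_l,\Delta p_l\rangle.$$
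Chaining these inequalities and using the convexity of $\|\cdot\|^2$, we get (2.2).

Clearly $\Omega\subset\mathrm{Fix}(T)$. If $Tx=x$ and $z\in\Omega$, then (2.2) and (2.3) give $a(x)=a(z)$. Hence $x-Gx=z-Gz=0$. In the same way, $x$ is fixed by each $P_C(I-\lambda_iA_i)$ and then by $S_\gamma$. Thus $x\in\Omega$.

Summing (2.2) along the orbit with $x'=\bar x$ proves the first bound in (2.4). The second follows from (2.3), because $\|r_n\|$ is nonincreasing. So the bounded sequence $\{x_n\}$ has a cluster point in $\Omega$. Since $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$, the remaining assertions follow. ∎

For $h>0$, let $J_hx$ be the unique solution $z$ of $(1+h)z=x+hTz$. It follows from this equation that $J_h$ is nonexpansive and that $\|J_hx-x\|\le h\|x-Tx\|$.

**Lemma 2.2.** *Given an instance, a rational affine contraction $Q$, and rational $x$ and $h>0$, one can compute $Tx$, $J_hx$ and the fixed point of $P_\Omega Q$ exactly in polynomial time. In particular, one can compute $\bar x$ and $D^2$.*

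*Proof.* Consider a solvable variational inequality with a monotone affine mapping $z\mapsto Mz+c$ on a polyhedron $\{z:E'z\le b'\}$. Minimize the convex quadratic $\langle Mz+c,z\rangle+\langle b',v\rangle$ subject to
$$E'z\le b',\qquad v\ge0,\qquad Mz+c+E'^{\top}v=0.$$
On the feasible set the objective equals $\langle v,b'-E'z\rangle\ge0$. Hence the $z$-components of the minimizers are exactly the solutions. Proposition 2.1(i) provides one minimizer. The other minimizers are the feasible points that have the same image under the Hessian and the same value of the linear term. So the solution set is the projection of a polyhedron that is computable in polynomial time.

This applies to $P_C$, and so gives $Tx$. It applies to $\mathrm{VI}(A_i,C)$. It also applies to (1.1), which is the variational inequality on $C\times C$ for $(x,y)\mapsto(x-R_1y,\,y-R_2x)$, where $R_j=I-\mu_jB_j$. This mapping is monotone because $R_1$ and $R_2$ are nonexpansive. We therefore obtain a polyhedron in variables $(x,v)$ whose projection is $\Omega$. Solving the variational inequality for $(x,v)\mapsto(x-Qx,0)$ on it gives the fixed point of $P_\Omega Q$.

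Finally, $z=J_hx$ means that $z=(1-t)x+tS_\gamma FGz$, where $t=h\theta/(1+h\theta)$. Define
$$z(v)=(1-t)x+tS_\gamma\sum_i\eta^iv_i,\qquad \mathcal R(p,q,v)=\big(R_2z(v),\ R_1p,\ (q-\lambda_iA_iq)_{i\le m}\big).$$
The mapping $P_{C^{m+2}}\mathcal R$ has a fixed point, and each fixed point satisfies $z(v)=J_hx$. The affine mapping $\mathcal R$ is nonexpansive for the squared norm $\|p\|^2+\|q\|^2+\sum\eta^i\|v_i\|^2$. Multiplying $I-\mathcal R$ by these weights, we again have a monotone affine variational inequality. ∎

The next proof is Robinson's argument [15], with the encoding lengths recorded.

**Lemma 2.3.** *Given an instance and a rational $\varepsilon>0$, one can compute an integer $J$, polynomially bounded in their encoding lengths, such that $\|x_n-x_\infty\|\le\varepsilon$ for all $n\ge2^J$.*

*Proof.* We have $y=P_Cu$ if and only if $Ey\le b$ and $u-y=E^\top v$ for some $v\ge0$ such that, in each row, $v_i=0$ or $(Ey)_i=b_i$. Choose one alternative for each row in each of the $m+2$ projections in $T$. Each choice defines a polyhedron of polynomial encoding length, in variables $x$, $r$ and auxiliary variables, on which $r=x-Tx$. Every $x$ occurs in one of these polyhedra.

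By Proposition 2.1(ii), there is a polynomially bounded $q$ such that each nonempty polyhedron of this family has one of two properties. Either $\|r\|\ge2^{-q}$ throughout it, or each of its points is within $2^q\|r\|$ of one of its points with $r=0$. Therefore
$$\|x-Tx\|<2^{-q}\quad\Longrightarrow\quad\operatorname{dist}(x,\Omega)\le2^q\|x-Tx\|.$$
Since $D^2$ and $\delta$ have polynomial encoding length, (2.4) completes the proof. ∎

**Lemma 2.4** (cf. [7, 11]). *For integers $j,n\ge0$,*
$$\|J_h^jx-T^nx\|^2\le\big[(n-jh)^2+jh(1+h)\big]\,\|x-Tx\|^2.$$

*Proof.* Call the left side $d_{j,n}$. The bound holds when $j=0$ or $n=0$, by the triangle inequality. Otherwise, the definition of $J_h$ gives $(1+h)d_{j,n}\le d_{j-1,n}+hd_{j,n-1}$. The expression in brackets satisfies this recursion with equality, so induction applies. ∎

We finish with the scalar building block of the reduction. For $0<\kappa\le\frac12$, the *gate* $\mathcal G_\kappa$ maps a real sequence $l$ to the nonnegative sequence $u$ given by
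$$u(0)=0,\qquad u(n+1)=(1-\theta)u(n)+\theta\big((1-\kappa)u(n)+\kappa l(n)\big)_+.\tag{2.5}$$
Its *rate* is $r=\theta\kappa$. For a sequence $v$, put $\|v\|_N=\frac1N\sum_{n=0}^{N-1}|v(n)|$.

**Lemma 2.5.** *Let $u=\mathcal G_\kappa l$ and $u'=\mathcal G_\kappa l'$.*

(i) *If $l\ge0$, then $u(n+1)=(1-r)u(n)+rl(n)$. If $l\le1$, then $u\le1$ and $u(n+1)\le u(n)+r$.*

(ii) *We have $|u(n)-u'(n)|\le\sum_{j<n}r(1-r)^{n-1-j}|l(j)-l'(j)|$. In particular, $\mathcal G_\kappa$ is nonexpansive for $\|\cdot\|_N$ and for the supremum norm.*

(iii) *We have $\|u-l_+\|_N\le\frac1{rN}\big(l_+(0)+\sum_{n=0}^{N-2}|l_+(n+1)-l_+(n)|\big)$.*

*Proof.* The right side of (2.5) is nondecreasing in $u(n)$ and in $l(n)$, with Lipschitz constants $1-r$ and $r$. This gives (i) and (ii). It equals $l_+(n)$ when $u(n)=l_+(n)$. Hence $e=|u-l_+|$ satisfies $e(n+1)\le(1-r)e(n)+|l_+(n+1)-l_+(n)|$, and summation gives (iii). ∎

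## 3. COMPLEXITY THEOREMS

All our hard instances have
$$m=1,\quad A_1=0,\quad S=I,\quad \hat\alpha_1=\lambda_1=\mu_1=\mu_2=1,\quad k=0,\quad\gamma=\tfrac12 .\tag{3.1}$$
Thus $\Omega=\mathrm{Fix}(G)$ and $T=\beta I+\theta G$.

**Theorem 3.1.** *The following promise problem is PSPACE-complete: given an instance and a rational $\varepsilon>0$ in binary, distinguish*
$$x_\infty=\bar x\qquad\text{from}\qquad\|x_\infty-\bar x\|\ge\varepsilon .$$
*For every fixed rational $\beta\in[0,1)$, it remains PSPACE-hard for instances of the form (3.1) in which $C=\mathbb R^d_+$, $x_1=0$, $B_2=0$, $B_1=\nabla f$ for a quadratic $f$ with $0\preceq\nabla^2f\preceq I$, the margin is $\frac12$, and $\Omega$ is a ray.*

*Proof.* We begin with membership. Take $J$ from Lemma 2.3 for the accuracy $\varepsilon/8$. Apply $T$ to $x_1$ a total of $2^J$ times, rounding after each application with error at most $2^{-J}\varepsilon/8$. Since $T$ is nonexpansive, the rounding errors contribute at most $\varepsilon/8$. The orbit stays within $D$ of $\bar x$, so polynomially many bits suffice. Comparing the result with $\bar x$ decides the problem in polynomial space.

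For hardness, let
$$\Psi=\mathsf Q_1\xi_1\cdots\mathsf Q_\nu\xi_\nu\ \varphi(\xi_1,\dots,\xi_\nu)$$
be a quantified Boolean formula with $\varphi$ in conjunctive normal form. A *cascade* is a list of sequences
$$u_j=\mathcal G_{\kappa_j}\big(\ell_j(u_1,\dots,u_{j-1})\big),\qquad j=1,\dots,s,$$
where the $\kappa_j$ are rational and the $\ell_j$ are rational affine forms. Steps 1–4 construct a cascade that evaluates $\Psi$. Steps 5–7 turn it into an instance.

Put $P=2^{\nu+12}$, $M=P^2$ and $N=\Gamma^2$. Here $\Gamma\ge4M^\nu/\theta$ is a power of two, to be fixed in Step 3. This lower bound ensures that all rates used below correspond to $\kappa\le\frac12$. The letter $K$ denotes bounds of the form $2^{\mathrm{poly}(|\Psi|)}$, which may change from line to line but do not depend on $\Gamma$.

Call a sequence $v$ *available with error $e$* if some affine form $\ell$ in the gates already constructed satisfies $\|\ell-v\|_N\le e$. Under affine combinations, errors add with the absolute values of the coefficients. Lemma 2.5(ii) and (iii) give the following rule.

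**(R)** If $v$ is available with error $e$, and the initial value and the total variation of $v_+$ on $\{0,\dots,N-1\}$ are at most $K$, then one more gate with $\kappa=\frac12$ makes $v_+$ available with error $e+K/N$.

**Step 1.** *A clock and $\nu$ square waves.*

Give the first gate the constant input $N$ and the rate $N^{-2}$. Then $u_1(n)=N\big(1-(1-N^{-2})^n\big)$. This sequence increases to $N$, and
$$\min\{n/N,2\}-2/N\le u_1(n)\le n/N\qquad(n\ge0).\tag{3.2}$$
So $t_n=(n+\frac12)/N$ is available with error $3/N$.

Let $\tau(t)=2t-4(t-\frac12)_+$ be the tent map of $[0,1]$. Its $j$th iterate is $\tau^j(t)=\tau(\{2^{j-1}t\})$, where the braces denote the fractional part, and it has total variation $2^j$. Apply (R) repeatedly, up to $j=1+\nu\log_2M$. Each application changes the error from $e$ to at most $6e+K/N$. Hence the sequences
$$v_i(n)=\tau(\{M^it_n\})-\tfrac12,\qquad i=1,\dots,\nu,$$
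are available with error $K/N$.

Let $b_i(n)=1$ if $v_i(n)>0$, and $b_i(n)=0$ otherwise. Put $\Pi_i=N/M^i$ for $0\le i\le\nu$. The sequence $b_i$ has period $\Pi_i$ and equals $1$ on exactly half of each period. It is constant on the consecutive blocks of length $\Pi_i/4$ starting at time $0$.

The sequence $\Gamma\big((v_i)_+-(v_i-1/\Gamma)_+\big)$ takes values in $[0,1]$ and differs from $b_i$ only when $0<v_i<1/\Gamma$. This condition confines $t_n$ to $2M^i$ intervals of total length $1/\Gamma$. It therefore holds for at most $N/\Gamma+2M^i$ indices $n<N$. By (R) and $N=\Gamma^2$, each $b_i$ is available with error $K/\Gamma$.

**Step 2.** *Evaluation of $\varphi$.*

For $0\le i\le\nu$, let $V_i(n)\in\{0,1\}$ be the truth value of
$$\mathsf Q_{i+1}\xi_{i+1}\cdots\mathsf Q_\nu\xi_\nu\ \varphi\big(b_1(n),\dots,b_i(n),\xi_{i+1},\dots,\xi_\nu\big).$$
In particular, $V_0$ is the constant truth value of $\Psi$. Each literal is $b_i$ or $1-b_i$. The indicator that a clause fails is $(1-\text{sum of its literals})_+$, and $V_\nu=(1-\text{sum of these indicators})_+$. All these sequences are Boolean and change value at most $4M^\nu$ times. By (R), $V_\nu$ is available with error $e_\nu\le K/\Gamma$.

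**Step 3.** *Elimination of the quantifiers.*

Suppose that $V_i$, $i\ge1$, is available with error $e_i$. Divide $\{0,\dots,N-1\}$ into consecutive blocks of length $\Pi_{i-1}/4=M\Pi_i/4$. On each block, $b_1,\dots,b_{i-1}$ are constant and $V_i$ has period $\Pi_i$. Let $m_i\in\{0,\frac12,1\}$ be its mean on the block, regarded as a piecewise constant sequence. Then
$$V_{i-1}=(2m_i-1)_+\ \text{ if }\mathsf Q_i=\forall,\qquad V_{i-1}=1-(1-2m_i)_+\ \text{ if }\mathsf Q_i=\exists.\tag{3.3}$$

Let $u$ be the output of a gate with input $V_i$ and rate $r=1/(P\Pi_i)$, so that $0\le u\le1$. On a block starting at $n_0$, put
$$\Sigma(n)=\sum_{n_0\le j<n}(V_i(j)-m_i),\qquad g=u-m_i-r\Sigma.$$
Periodicity gives $|\Sigma|\le\Pi_i$, and Lemma 2.5(i) gives $g(n+1)=(1-r)g(n)-r^2\Sigma(n)$ within the block. Consequently
$$|u(n)-m_i|\le(1-r)^{n-n_0}+2r\Pi_i .$$
Averaging over each block yields
$$\|u-m_i\|_N\le\frac4{rM\Pi_i}+2r\Pi_i=\frac6P.$$
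Add this gate to the cascade, with the available approximation of $V_i$ as its input. By Lemma 2.5(ii), $m_i$ becomes available with error $e_i+6/P$. By (3.3) and (R), $V_{i-1}$ becomes available with error
$$e_{i-1}\le2e_i+12/P+K/N.$$
It follows that $e_0\le12\cdot2^\nu/P+K/\Gamma\le0.003+K/\Gamma$.

Apply (R) once more, using $V_0=1-(1-V_0)_+$. Now fix $\Gamma$, with polynomially many digits, so that the resulting error is at most $0.01$. Since gate outputs are nonnegative, we obtain an affine form $\ell$ with
$$\|\ell-V_0\|_N\le0.01,\qquad\ell(n)\le1\quad\text{for all }n\ge0.\tag{3.4}$$

**Step 4.** *An output that is controlled for all time.*

Add a gate with input $\ell$ and rate $1/N$, and call its output $z$. By (3.4) and Lemma 2.5,
$$\big|z(n)-V_0\big(1-(1-1/N)^n\big)\big|\le0.01\qquad(n\le N),$$
while $z(n)\le1$ and $z(n+1)\le z(n)+1/N$ for all $n$. If $\Psi$ is true, then $z(N)\ge0.62$. If $\Psi$ is false, then for all $n$
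$$z(n)\le\min\{1,\ 0.01+(n/N-1)_+\}\le0.01+\tfrac12\min\{n/N,2\}.$$
Let the last gate have $\kappa_s=\frac12$ and input $\ell_s=z-\frac12u_1-0.06$. By (3.2) and $u_1(n)\to N$,
$$
\begin{aligned}
&\ell_s(N)\ge0.04&&\text{if $\Psi$ is true},\\
&\ell_s(n)\le-0.04\ \text{ for all }n&&\text{if $\Psi$ is false},\\
&\ell_s(n)\le-0.04\ \text{ for all large }n&&\text{in both cases}.
\end{aligned}\tag{3.5}
$$
The cascade has polynomially many gates, and its coefficients are computable in polynomial time.

**Step 5.** *The quadratic.*

Choose an integer $L\ge2$ of polynomial encoding length that bounds $s$, each $1/\kappa_j$, and the sum of the absolute values of the coefficients of each $\ell_j$, including its constant term. Put $\omega=\frac18(2L)^{-s-2}$. Write the points of $\mathbb R^{s+2}$ as
$$x=(\omega U_1,\ \omega^2U_2,\ \dots,\ \omega^sU_s,\ \omega^{s+1}Y,\ \omega^{s+1}Y'),$$
and define
$$f(x)=\sum_{j=1}^s\frac{\kappa_j}2\,\omega^{2j}\big(U_j-\ell_j(U)\big)^2+\frac18\,\omega^{2s+2}(Y-Y'-U_s)^2 .$$
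This rational quadratic has the form $\frac12\|\mathcal Ax-c\|^2$, where $\mathcal A$ has $s+1$ rows. If the entries containing $\omega$ are deleted, the rows become $\sqrt{\kappa_j}\,\mathbf e_j$ and $\frac12(\mathbf e_{s+1}-\mathbf e_{s+2})$. These are orthogonal and have norms at most $1/\sqrt2$. The deleted part has norm at most $\sqrt{s+1}\,L\omega\le1/32$. Hence $0\preceq\nabla^2f\preceq I$. The triangular structure shows that $\ker\mathcal A$ is spanned by $\mathbf e_{s+1}+\mathbf e_{s+2}$.

Take $C=\mathbb R_+^{s+2}$, $B_1=\nabla f$, $B_2=0$, $\hat\beta_1=\hat\beta_2=1$ and $x_1=0$. Then $\Omega=\operatorname{argmin}_Cf$, which is nonempty because $\mathcal A(C)$ is closed. On $C$ we have $Tx=\beta x+\theta(x-\nabla f(x))_+$.

Let $U(n),Y(n),Y'(n)$ be the coordinates of $T^n0$, and let $c_{ij}$ be the coefficient of $U_j$ in $\ell_i$. Differentiating $f$, we find
$$U_j=\mathcal G_{\kappa_j}\big(\ell_j(U)+\chi_j\big),\tag{3.6}$$
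where
$$\chi_j=\frac1{\kappa_j}\sum_{i>j}\kappa_i\,\omega^{2(i-j)}c_{ij}\big(U_i-\ell_i(U)\big)\quad(j<s),\qquad \chi_s=\frac{\omega^2}{4\kappa_s}(Y-Y'-U_s).$$
The last two coordinates are updated by
$$Y\leftarrow\beta Y+\tfrac\theta4(3Y+Y'+U_s),\qquad Y'\leftarrow\beta Y'+\tfrac\theta4(Y+3Y'-U_s)_+.$$
Their sum $\sigma=Y+Y'$ thus increases by $\frac\theta4(U_s-Y-3Y')_+$ in each step. Together with the formula for $Y$, this gives
$$\max\{\sigma(n),\tfrac\theta4U_s(n)\}\le\sigma(n+1)\le\max\{\sigma(n),U_s(n)\}.\tag{3.7}$$

**Step 6.** *The iteration follows the cascade for all time.*

Put $\zeta=0.02\,(2L)^{-s}$. We show by induction on $n$ that $|\chi_j(n)|\le\zeta$ for all $j$. Suppose that this holds before time $n$. By (3.6), Lemma 2.5(ii) and induction on $j$, we have
$$0\le U_j\le(2L)^j,\qquad|U_j-u_j|\le(2L)^j\zeta$$
at all times up to $n$. By (3.7), also $\sigma(n)\le(2L)^s$. So $|U_i-\ell_i(U)|$ and $|Y-Y'-U_s|$ are at most $2(2L)^s$ at time $n$. It follows that
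$$|\chi_j(n)|\le L^3(2L)^s\omega^2\le\zeta,$$
which completes the induction. In particular, at all times,
$$|\ell_s(U)+\chi_s-\ell_s(u)|\le L(2L)^{s-1}\zeta+\zeta\le0.02.\tag{3.8}$$

**Step 7.** *The limit records the truth of $\Psi$.*

By (3.5) and (3.8), the input of $U_s$ in (3.6) is eventually negative, so $U_s(n)\to0$. The limit $x_\infty$ minimizes $f$ on $C$, and $Y,Y'$ occur only in the last square. Hence its last two coordinates are equal, say $x_\infty=(x',t_\infty,t_\infty)$. Since $\mathcal Ax$ is constant on the set of minimizers, the description of $\ker\mathcal A$ gives
$$\Omega=\{(x',t,t):t\ge0\},\qquad\bar x=(x',0,0).$$
If $\Psi$ is false, the input of $U_s$ is always negative. Then $U_s\equiv0$, and (3.7) gives $\sigma\equiv0$. Thus $x_\infty=\bar x$.

If $\Psi$ is true, the input at time $N$ is at least $0.02$, so $U_s(N+1)\ge\theta/100$. By (3.7), $\sigma(n)\ge\theta^2/400$ for all $n\ge N+2$. Thus
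$$\|x_\infty-\bar x\|\ge\varepsilon:=\theta^2\omega^{s+1}/600.$$
This number has polynomial encoding length, and Proposition 2.1(iii) completes the proof. ∎

The instances just constructed are symmetric, and their gap $\varepsilon$ is exponentially small. The next theorem shows that the gap cannot be made an inverse polynomial fraction of $D$ for this class, unless P = PSPACE.

**Theorem 3.2.** *There is an algorithm which, given a symmetric instance with margin $\delta$ and a rational $\varepsilon\in(0,1)$, computes a point within $\varepsilon D$ of $x_\infty$. Its running time is polynomial in the input length, $1/\varepsilon$ and $1/\delta$.*

*Proof.* We first prove a discrete counterpart of the regularizing effect for subgradient flows [3], and then use it to skip exponentially many iterations.

**Step 1.** *$\|r_n\|\le22D/(\delta n)$ for all $n\ge1$.*

By symmetry, each $F_l$ is the gradient of a convex function $f_l$. For $I-P_C$ this function is $\frac12\operatorname{dist}(\cdot,C)^2$. With $\bar a=a(\bar x)$ and $\bar p=p(\bar x)$, put
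$$\psi_n=\theta\sum_lw_l\big[f_l(p_l(x_n))-f_l(\bar p_l)-\langle\bar a_l,\,p_l(x_n)-\bar p_l\rangle\big],$$
$$e_n=\mathcal E(x_n,\bar x),\qquad g_n=\mathcal E(x_n,x_{n+1}).$$
Convexity gives $0\le\psi_n\le e_n$, and (2.2) gives
$$\|r_{n+1}\|^2\le\|r_n\|^2-2\delta g_n.\tag{3.9}$$

We can write $p_l(x)=x-(Wa(x))_l$ for a linear mapping $W$. Here $(Wa)_l$ is a sum of some of the terms $w_{l'}a_{l'}$, to which the first displacement of a branch of $F$ is added when $l$ is the second step of that branch. The partial sum has norm at most $\sqrt7\|a\|_w$. Since the weights sum to $7$, we get $\|Wa\|_w\le8\|a\|_w$.

By convexity, (2.1), (2.3) and $\sum w_l\bar a_l=0$,
$$
\begin{aligned}
\psi_{n+1}-\psi_n&\le\theta\langle a(x_{n+1})-\bar a,\ p(x_{n+1})-p(x_n)\rangle_w\\
&\le-\langle r_{n+1},r_n\rangle+16\sqrt{e_{n+1}g_n}\\
&\le-\|r_{n+1}\|^2+30\sqrt{e_{n+1}g_n}.
\end{aligned}\tag{3.10}
$$
The last line uses $\|r_{n+1}\|^2\le14e_{n+1}$ and $\|r_{n+1}-r_n\|^2\le14g_n$.

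Let $Z_n=n(n+1)\|r_n\|^2+2n\psi_n$. Combining (3.9) and (3.10), and then maximizing over $g_n\ge0$, we obtain
$$Z_{n+1}-Z_n\le-2\delta n(n+1)g_n+60(n+1)\sqrt{e_{n+1}g_n}+2e_n\le\frac{900}\delta e_{n+1}+2e_n.$$
Also $Z_1\le8D^2+2e_1$. By (2.4) and $\delta\le\frac12$,
$$Z_n\le8D^2+\Big(4+\frac{900}\delta\Big)\frac{D^2}{2\delta}\le\frac{453D^2}{\delta^2}.$$
This proves the claim.

**Step 2.** *Doubling the time with resolvents.*

Let $q\ge1$ and $j\ge0$ be integers, and put $h=2^j$ and $n=qh$. Since $x_{2n}=T^nx_n$, Lemma 2.4 and Step 1 give
$$\|J_h^qx_n-x_{2n}\|\le h\sqrt{2q}\,\|r_n\|\le\frac{32D}{\delta\sqrt q}.\tag{3.11}$$
This bound does not depend on $j$.

**Step 3.** *The algorithm.*

Compute $D^2$ by Lemma 2.2. If $D=0$, return $x_1$. Otherwise compute a rational $D'\in[D/2,D]$, and take $J\ge1$ from Lemma 2.3 for the accuracy $\varepsilon D'/3$. Put $q=\lceil(96J/(\delta\varepsilon))^2\rceil$ and
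$$z_0=T^{q-1}x_1,\qquad z_{j+1}=J_{2^j}^{\,q}z_j\quad(0\le j<J).$$
The resolvents are nonexpansive, so (3.11) gives
$$\|z_J-x_{q2^J}\|\le\frac{32JD}{\delta\sqrt q}\le\frac{\varepsilon D}3.$$
Hence $\|z_J-x_\infty\|\le2\varepsilon D/3$. The computation uses fewer than $q(J+1)$ evaluations of $T$ or of a resolvent. Round after each of them with error at most $\varepsilon D'/(3q(J+1))$. This adds at most $\varepsilon D/3$ to the error and keeps all encoding lengths polynomial. Each evaluation then takes polynomial time by Lemma 2.2. ∎

Both the symmetry and the dependence on the margin are needed in Theorem 3.2.

**Theorem 3.3.** *Fix a rational $\beta\in[0,1)$ and a number $c_0\in(0,\frac12)$. It is NP-hard to distinguish $x_\infty=\bar x$ from $\|x_\infty-\bar x\|\ge c_0D$ for instances of the form (3.1) in which $C$ is a half-space, $D=1$, and $B_1,B_2$ are linear. This holds in each of the following classes:*

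(a) *instances with $B_2=0$ and margin $\frac12$;*

(b) *symmetric instances, with no lower bound on the margin.*

*Consequently, unless P = NP, neither class admits a polynomial-time algorithm that finds $x_\infty$ within $\varepsilon D$ for a fixed $\varepsilon<\frac14$.*

*Proof.* Fix a rational $\zeta>0$ with $\frac12-4\zeta\ge c_0$, and let $p$ be as in Proposition 2.1(iv). Call $p$ *high* if $\max p\ge1-\zeta$, and *low* if $\max p\le\zeta$. If $p(1,\dots,1)>\zeta$, then $p$ is not low, and we replace it by $-\xi_1\xi_2\xi_3$. So we may assume that $p(1,\dots,1)\le\zeta$. By repeating the list of monomials, we may also assume that its length is a perfect square.

**Step 1.** *A trigonometric sum.*

Fix an even integer $R\ge2$ with $3\pi/(R-1)\le\zeta$. Expanding each product of three cosines into four terms, write
$$g(t):=p(\cos Rt,\cos R^2t,\dots,\cos R^\nu t)=\frac1M\sum_{l=1}^M\sigma_l\cos\omega_lt.$$
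Here $M$ is a perfect square, $\sigma_l=\pm1$, and the $\omega_l$ are integers with $|\omega_l|\le\bar\omega:=3R^\nu$.

If $p$ is low, then $g\le\zeta$ everywhere, because a multilinear polynomial attains its maximum over $[-1,1]^\nu$ at a vertex. If $p$ is high, take a maximizing vertex $((-1)^{d_i})_i$ with $d_i\in\{0,1\}$, and put $t^*=\pi\sum_id_iR^{-i}\in[0,1]$. Modulo $2\pi$, the number $R^it^*$ is within $\pi/(R-1)$ of $\pi d_i$. Hence $g(t^*)\ge1-2\zeta$.

**Step 2.** *A linear orbit that traces $g$.*

Regard $\mathbb C^M$ as $\mathbb R^{2M}$. Put $h=\zeta^2/(4\bar\omega^2)$ and $b_l=h(\zeta-\mathrm i\omega_l)$. Let $\mathcal B$ be coordinatewise multiplication by the $b_l$, and let $\Lambda=I-\theta\mathcal B$. We have
$$|b_l|^2\le\tfrac12h\zeta^2\le\operatorname{Re}b_l .$$
So $\mathcal B$ is $1$-inverse strongly monotone, $\|\mathcal B\|\le\zeta$, and $|1-b_l|\le1-h\zeta/2$. Likewise, both $|1-\theta b_l|$ and $|e^{-\theta b_l}|$ are at most $1-\theta h\zeta/2$. Since $|e^{-z}-1+z|\le|z|^2/2$ for $\operatorname{Re}z\ge0$,
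$$\big|(1-\theta b_l)^n-e^{-n\theta b_l}\big|\le n\Big(1-\frac{\theta h\zeta}2\Big)^{n-1}\frac{\theta^2|b_l|^2}2\le\frac{|b_l|^2}{h\zeta}\le\zeta .$$
For the rational unit vectors $v=M^{-1/2}(1,\dots,1)$ and $c_1=M^{-1/2}(\sigma_l)_l$, it follows that
$$\big|\langle v,\Lambda^nc_1\rangle-e^{-\zeta\theta hn}g(\theta hn)\big|\le\zeta\qquad(n\ge0).\tag{3.12}$$

**Step 3.** *Class (a).*

In $\mathbb C^M\times\mathbb R$, take
$$C=\{(c,y):\langle v,c\rangle\le y\},\qquad B_1(c,y)=(\mathcal Bc,0),\qquad B_2=0,\qquad x_1=(c_1,3\zeta),$$
with $\hat\beta_1=\hat\beta_2=1$. We have $x_1\in C$, because $\langle v,c_1\rangle=p(1,\dots,1)\le\zeta$. If $x=(c,y)\in C$ and $c\ne0$, then $\|Gx\|<\|x\|$. Therefore
$$\Omega=\{(0,y):y\ge0\},\qquad\bar x=(0,3\zeta),\qquad D=1.$$
The iterates $x_n=(c_n,y_n)\in C$ satisfy
$$c_{n+1}=\Lambda c_n-\theta s_nv,\qquad y_{n+1}=y_n+\theta s_n,\qquad s_n=\tfrac12\big(\langle v,c_n-\mathcal Bc_n\rangle-y_n\big)_+ .\tag{3.13}$$

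If $p$ is low, (3.12) gives $\langle v,(I-\mathcal B)\Lambda^nc_1\rangle\le3\zeta$ for all $n$. By induction every $s_n$ vanishes, and $x_\infty=\bar x$.

If $p$ is high, choose $n\ge0$ with $t^*-h\le\theta hn\le t^*$. Since $g$ is $\bar\omega$-Lipschitz, $g(\theta hn)\ge1-3\zeta$. By (3.12), $\langle v,\Lambda^nc_1\rangle\ge1-5\zeta$. By (3.13) and $\|\Lambda\|\le1$, we have $\|c_{n+1}-\Lambda^nc_1\|\le y_{n+1}-y_1$. Since $x_{n+1}\in C$,
$$y_{n+1}\ge\langle v,c_{n+1}\rangle\ge1-5\zeta-(y_{n+1}-y_1).$$
Thus $y_{n+1}-y_1\ge\frac12-4\zeta$. The sequence $\{y_n\}$ is nondecreasing, so $\|x_\infty-\bar x\|\ge c_0$.

**Step 4.** *Class (b).*

Keep $C$ and $x_1$, and put $\rho=1-h\zeta/4$. With $c^*$ denoting coordinatewise complex conjugation, define $B_j=I-R_j$, where
$$R_2(c,y)=(\rho c^*,\,y),\qquad R_1(c,y)=\big(\rho^{-1}(I-\mathcal B)c^*,\,y\big).$$
A mapping $z\mapsto\lambda z^*$ of the plane is symmetric, with eigenvalues $\pm|\lambda|$. Since $|1-b_l|\le\rho^2$, both $B_j$ are symmetric with spectrum in $[0,1+\rho]$. We may therefore take $\hat\beta_j=1/(1+\rho)$, and then $\mu_j=1<2\hat\beta_j$.

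The norm argument of Step 3 gives the same $\Omega$. Moreover, $R_2$ maps $C\cap\{y\ge0\}$ into itself, and $R_1R_2(c,y)=(c-\mathcal Bc,y)$. So the iterates again satisfy (3.13), and the conclusion of Step 3 holds.

For the last assertion, choose $c_0\in(2\varepsilon,\frac12)$. A point within $\varepsilon D$ of $x_\infty$ then separates the two cases. ∎

We do not know the complexity of approximation within $\varepsilon D$ in these two classes for $\frac14\le\varepsilon<1$.

We close with the special case of least squares. Without constraints, gradient descent started at the origin converges to the solution of least norm. Sign constraints make it intractable to decide whether this happens.

**Corollary 3.4.** *Let $f$ be a given sum of squares of rational affine forms with positive rational weights, and suppose that $\nabla^2f\preceq I$. It is PSPACE-hard to decide whether the sequence*
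$$x_1=0,\qquad x_{n+1}=\big(x_n-\nabla f(x_n)\big)_+$$
*converges to the least-norm minimizer $\bar x$ of $f$ on $\mathbb R^d_+$. Its limit can nevertheless be computed within $\varepsilon\|\bar x\|$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* This sequence is (1.3) for the symmetric instance (3.1) with $C=\mathbb R^d_+$, $B_1=\nabla f$, $B_2=0$, $\beta=0$ and margin $\frac12$. The function built in Step 5 of Theorem 3.1 has the stated form, which proves the first assertion. The second is Theorem 3.2 with $D=\|\bar x\|$. ∎
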